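# A Short Proof of the Refined Gauss–Newton–Mysovskii Theorem

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Convergence and Uniqueness — the Full Rank Case
3. Two Counter–Examples

## Abstract

Deuflhard and Potra considered nonlinear least squares problems with full rank Jacobian under an invariant Lipschitz condition and a small residual condition. They found an explicit ball about a stationary point in which the Gauss–Newton method converges and no other stationary point lies. We prove their theorem, with the same constants, by bounding the length of one curve. The same bound shows that the full rank Gauss–Newton map is a contraction when the residual condition holds uniformly on the convex domain. Their semilocal theorem for full rank Jacobians then follows from Banach's fixed point theorem, with one hypothesis fewer. An example shows that the radius of convergence in the local theorem cannot be enlarged.

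## 1. Introduction

The local behavior of the Gauss–Newton method depends on how fast the Jacobian varies and on how large the residual is. DEUFLHARD/HEINDL [2] measured both effects in the parameter space. In that setting, and with a residual condition going back to BEN–ISRAEL [1], DEUFLHARD/POTRA [3] proved two theorems for Jacobians of full rank. Their main result, [3, Theorem 2.5], gives convergence and uniqueness in a ball about a stationary point. Its semilocal companion, [3, Theorem 2.2], produces a stationary point from a good initial guess.

The shortest earlier proof of the main result known to us is the original one (see also the textbook of DEUFLHARD/HOHMANN [4]). It rearranges the error into a Taylor remainder and a residual term, estimates both, runs an induction over step–dependent contraction factors, and restarts the iteration at a second solution to obtain uniqueness. The semilocal result requires another error identity and another induction. FERREIRA/GONÇALVES/OLIVEIRA [5] use the same decomposition of the error under majorant conditions, with a further identity for uniqueness.

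The proof below freezes the pseudo–inverse at $x$ and follows a segment under the map $z\mapsto z-F'(x)^+F(z)$. The Lipschitz hypothesis is, as it stands, a bound on the speed of the resulting curve. The residual hypothesis is, as it stands, a bound on the distance from its endpoint to the solution. No error identity has to be found, and convergence and uniqueness are read off from one inequality.

The frozen map is the classical simplified Newton map, and bounding displacement by length is the usual mean value inequality; see ORTEGA/RHEINBOLDT [6] for both. The two error terms that result are those of [3]. For the main theorem, whose original proof is already short, the gain is thus a modest one: a more direct derivation of the same estimate. The larger saving is that our inequality compares two arbitrary points, so the separate identity and induction for the semilocal theorem disappear as well.

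## 2. Convergence and Uniqueness — the Full Rank Case

Throughout, $D\subset\mathbb R^n$ is open and convex, $F:D\to\mathbb R^m$ is continuously differentiable, $m\ge n$, and $F'(x)$ has rank $n$ for every $x\in D$. Norms are Euclidean. The stationary points of $\|F(x)\|^2$ are the solutions of

$$F'(x)^TF(x)=0. \tag{2.1}$$

The Gauss–Newton iterates are given by

$$x^{k+1}=H(x^k),\qquad H(x):=x-F'(x)^+F(x), \tag{2.2}$$

where $F'(x)^+=(F'(x)^TF'(x))^{-1}F'(x)^T$. This formula shows that $F'(x)^+F'(x)=I$ and that the solutions of (2.1) are exactly the fixed points of $H$.

**Theorem 2.1** (DEUFLHARD/POTRA [3, Theorem 2.5]). *Let $x^*\in D$ solve (2.1), and let $\omega>0$ and $0\le\lambda_*<1$ satisfy*

$$\begin{aligned}
&\text{a)}\quad \|F'(x)^+(F'(x+sv)-F'(x))v\|\le s\omega\|v\|^2 &&\text{for } x,\ x+v\in D,\ 0<s<1,\\
&\text{b)}\quad \|(F'(x)^+-F'(x^*)^+)F(x^*)\|\le\lambda_*\|x-x^*\| &&\text{for } x\in D,\\
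&\text{c)}\quad B_\sigma(x^*):=\{x:\|x-x^*\|<\sigma\}\subset D, &&\text{where } \sigma:=2(1-\lambda_*)/\omega .
\end{aligned} \tag{2.3}$$

*Then (2.1) has no solution in $B_\sigma(x^*)$ other than $x^*$. If $\rho:=\|x^0-x^*\|<\sigma$, so that $c:=\frac\omega2\rho+\lambda_*<1$, then all iterates (2.2) exist, they converge to $x^*$, and*

$$\|x^{k+1}-x^*\|\le\frac\omega2\|x^k-x^*\|^2+\lambda_*\|x^k-x^*\|\le c\,\|x^k-x^*\|\le\rho. \tag{2.4}$$

**Proof.** For $x$ and $y=x+v$ in $D$, the curve

$$\gamma(s):=x+sv-F'(x)^+F(x+sv),\qquad 0\le s\le1,$$

starts at $H(x)$ and has velocity $F'(x)^+(F'(x)-F'(x+sv))v$. By (2.3.a), its length is at most $\int_0^1 s\omega\|v\|^2\,ds=\frac\omega2\|v\|^2$. Adding the distance from its endpoint $y-F'(x)^+F(y)$ to $H(y)$ gives

$$\|H(x)-H(y)\|\le\frac\omega2\|x-y\|^2+\|(F'(x)^+-F'(y)^+)F(y)\|. \tag{2.5}$$

Take $y=x^*=H(x^*)$. By (2.3.b),

$$\|H(x)-x^*\|\le\Big(\frac\omega2\|x-x^*\|+\lambda_*\Big)\|x-x^*\|.$$

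On $B_\sigma(x^*)$ the factor in parentheses is less than $1$, so $H$ fixes no point there except $x^*$. On the ball $\|x-x^*\|\le\rho$, which lies in $D$ by (2.3.c), the factor is at most $c$. Hence $H$ maps this ball into itself, (2.4) holds, and $\|x^k-x^*\|\le c^k\rho\to0$. ■

If $F(x^*)=0$, one may take $\lambda_*=0$, and (2.4) gives quadratic convergence. For $m=n$ this is the refined Newton–Mysovskii theorem.

Our statement corrects misprints in [3], two of which deserve mention. Formula (2.26) there has $(1-\lambda_*)/\omega$ for $\sigma$, whereas hypothesis c) and the proof use the larger radius established above. Also, hypothesis a) is printed with $v\in D$ in place of $x+v\in D$, although it is applied to $v=x^*-x^k$. Section 3 shows that this second correction is needed.

Inequality (2.5) used only (2.3.a) and did not assume that a solution exists. It therefore gives the semilocal theorem too.

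**Proposition 2.2.** *Let (2.3.a) hold for some $\omega\ge0$, and suppose that*

$$\|(F'(x)^+-F'(y)^+)F(y)\|\le\lambda(y)\|x-y\|,\qquad 0\le\lambda(y)\le\bar\lambda<1, \tag{2.6}$$

*for all $x,y\in D$. Then $H$ is Lipschitz on $D$ with constant $\bar\lambda$, so (2.1) has at most one solution in $D$.*

*Suppose further that $\|F'(x^0)^+F(x^0)\|\le\alpha$ and that $D$ contains the closed ball $S$ with center $x^0$ and radius $R:=\alpha/(1-\bar\lambda)$. Then the iterates (2.2) stay in $S$, converge to a solution of (2.1), and satisfy*

$$\|x^{k+1}-x^k\|\le\Big(\lambda(x^k)+\frac\omega2\|x^k-x^{k-1}\|\Big)\|x^k-x^{k-1}\|,\qquad k\ge1. \tag{2.7}$$

**Proof.** We use the standard passage from local to global Lipschitz bounds. Cut the segment from $x$ to $y$ into $N$ equal pieces, apply (2.5) and (2.6) to each piece, and add:

$$\|H(x)-H(y)\|\le\frac{\omega}{2N}\|x-y\|^2+\bar\lambda\|x-y\|.$$

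Letting $N\to\infty$ proves the first assertion. For $x\in S$ it follows that

$$\|H(x)-x^0\|\le\|H(x)-H(x^0)\|+\alpha\le\bar\lambda R+\alpha=R.$$

Thus $H$ is a contraction of the closed set $S$ into itself. By Banach's theorem its iterates converge to a fixed point in $S$. Finally, (2.7) follows from (2.5) and (2.6) with $x=x^{k-1}$ and $y=x^k$. ■

The proposition contains [3, Theorem 2.2] for full rank Jacobians, the case treated in the proof given there. That theorem also assumes $h:=\alpha\omega/2<1-\bar\lambda$, requires the ball of radius $\alpha/(1-\bar\lambda-h)\ge R$ to lie in $D$, and does not assert uniqueness.

## 3. Two Counter–Examples

These examples delimit the statement of Theorem 2.1 and play no part in its proof.

The first shows that *the radius of convergence $\sigma$ cannot be enlarged*, for any $\omega>0$ and $0\le\lambda_*<1$. We use the familiar device of a cycle of length two, as [5, Lemma 16] does for zero residual under different hypotheses.

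Let $\tau>\sigma$. Since $2(1-\lambda_*)/\tau<\omega$, we can choose $\varepsilon>0$ so small that

$$b:=\frac{2(1-\lambda_*)}{\tau}+3\varepsilon^2\tau\qquad\text{satisfies}\qquad b^2+\varepsilon^2\le\omega^2. \tag{3.1}$$

On $D=\mathbb R$, put $t(x):=\max(-\tau,\min(x,\tau))$ and define $F:\mathbb R\to\mathbb R^2$ by

$$F(0)=\begin{pmatrix}0\\ \lambda_*/\varepsilon\end{pmatrix},\qquad
F'(x)=\begin{pmatrix}1+b(\tau-|t(x)|)\\ \varepsilon\,t(x)\end{pmatrix}. \tag{3.2}$$

Because $\|F'(x)\|\ge1$, the pseudo–inverse $F'(x)^T/\|F'(x)\|^2$ has norm at most $1$. By (3.1), $F'$ is Lipschitz with constant $\omega$, so (2.3.a) holds. The formula

$$F'(x)^+F(0)=\frac{\lambda_*\,t(x)}{\|F'(x)\|^2}$$

shows that $x^*=0$ solves (2.1) and that (2.3.b) holds. Condition (2.3.c) is trivial. Integrating (3.2) and inserting the value of $b$, we find

$$F'(\pm\tau)^+F(\pm\tau)=\pm\tau\,\frac{1+\frac12b\tau+\lambda_*+\frac12\varepsilon^2\tau^2}{1+\varepsilon^2\tau^2}=\pm2\tau. \tag{3.3}$$

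Hence $H(\pm\tau)=\mp\tau$, and the iteration started at distance $\tau$ from $x^*$ does not converge.

The second example shows that *the theorem fails if (2.3.a) is required only for $x,v\in D$*. Take

$$D=(0,\infty),\qquad F(x)=1-e^{2-x},\qquad x^*=2,\qquad \omega=1,\qquad \lambda_*=0. \tag{3.4}$$

Conditions (2.3.b) and (2.3.c) hold with $\sigma=2$. For $x,v>0$, the left side of (2.3.a) is $(1-e^{-sv})v\le sv^2$. Yet $x^0=3$ gives $|x^1-x^*|=e-2>\frac12$, contrary to (2.4).
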